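# Calibrating Amplitudes to Sensitivity: Quantum Synopses in Private Data Analysis

Claude

*Autonomous unpublished manuscript*

We take up the study of non-interactive private data release begun by Dwork, McSherry, Nissim and Smith (2016).

A trusted curator publishes a synopsis of a sensitive database and goes offline. Later an analyst arrives with a single low-sensitivity query, which she must answer from the synopsis alone. Earlier work shows that this can be far harder than putting the query to the curator. That work takes the synopsis to be a classical string. We ask what changes if it is a quantum state.

Our first result is a mechanism that adds no noise. It writes a vector statistic into the amplitudes of a pure state, at a scale set by the statistic's sensitivity. The state is $(\varepsilon,\delta)$-differentially private against every measurement. For $\varepsilon\le1$, it gives the distance from the statistic to any one affine subspace with error $O(1/\sqrt{\varepsilon\delta})$ times the sensitivity, in every dimension.

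We then show that no classical synopsis can do this. For $n$ rows of $d$ attributes, with $\varepsilon=1$ and $\delta=n^{-3/2}$, a quantum synopsis reaches small constant relative error with a constant number of rows. A classical one needs $\Omega(d^{1/4})$ rows.

Finally, we prove nearly matching limits on quantum synopses. For these queries the critical value of $\delta$ moves from $1/n$ to about $1/n^2$, and no further. For the parity queries of Dwork et al., it does not move.

## 1 Introduction

Dwork, McSherry, Nissim and Smith (2016), henceforth DMNS, showed that an interactive curator can answer any query of sensitivity 1 with error $O(1/\varepsilon)$. They also showed that a non-interactive curator cannot: unless the database is very large, every private synopsis is useless for some such query.

The analyst in their separation wants only one answer. A classical synopsis that serves her, however, can be copied and evaluated on every query. A quantum state need not have this property, because different queries may call for incompatible measurements. In choosing a measurement, the analyst in effect chooses which private mechanism was run, after the curator has left. We ask whether this recovers some of the power of interaction.

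We study a concrete family of queries. Each of $n$ individuals answers $d$ yes/no questions. The analyst has a linear hypothesis about the $d$ column totals, for example that certain pairs of questions get equal totals. She wants the distance from the true totals to her hypothesis. These *subspace queries* have sensitivity at most 1 and values in $[0,n/2]$.

Let $\varepsilon\ge1$, let $n$ be large and let $d\ge n^5$. The table shows when error $\alpha n$ is attainable. Here $\alpha,c,C$ are positive absolute constants.

| Synopsis | Attainable if | Not attainable if |
|---|---|---|
| Classical | $\delta\ge C/n$, or $\varepsilon\ge C(\sqrt d/n^2+\log(1/\delta))$ | $\delta\le c/n$ and $\varepsilon\le c\sqrt d/n^2$ |
| Quantum | $\delta\ge C/n^2$, or $\varepsilon\ge C\log d$ | $\delta\le c/(n^2\log^3n)$ and $\varepsilon\le c\log d$ |

The usual requirement on $\delta$ is that it be much smaller than $1/n$, which excludes publishing a random row. The range $1/n^2\ll\delta\ll1/n$ meets this requirement. In that range the quantum advantage in the number of rows is unbounded.

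### 1.1 Contributions

**A Mechanism Without Noise (Section 3).** We release a coherent state whose amplitude is a scaled copy of the statistic. One row contributes amplitude about $\sqrt\delta$, and hence probability about $\delta$. A trend shared by $n$ rows contributes amplitude $n\sqrt\delta$, which is visible once $\delta\gg1/n^2$. Directions in which the statistic vanishes contribute nothing, so the dimension plays no role.

**Separations from Classical Synopses (Section 4).** For $\varepsilon\le1$ and $\delta\le c/n$, the best classical error for subspace queries is $\min\{n,d^{1/4}/\varepsilon\}$, up to a logarithmic factor. The proof shows that, on suitable correlated data, a private classical output carries only $O(n^2(1+\varepsilon))$ bits about the population. Using a second family of queries, we also give an exponential separation when both synopses must have $\delta=0$ and small $\varepsilon$.

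**Limits on Quantum Synopses (Section 5).** In the same range, the best quantum error is
$$\min\{n,\ d^{1/4}/\varepsilon,\ 1/\sqrt{\varepsilon\delta}\},$$
up to logarithmic factors. The lower bound is our main technical result. Its key lemma also extends the DMNS separation to quantum synopses.

### 1.2 Related Work

**Quantum Differential Privacy.** Zhou and Ying (2017) and Hirche et al. (2023) develop differential privacy for quantum operations. Aaronson and Rothblum (2019) relate private measurements of quantum data to gentle measurements. Angrisani et al. (2022) observe that encoding classical data in a quantum state can by itself give approximate privacy. Mukherjee et al. (2026) study how to answer counting queries privately on a quantum computer.

**Quantum Advantage.** The closest comparisons we know of between classical and quantum releases concern local mechanisms. Yoshida and Hayashi (2020) show that classical mechanisms are optimal for a binary input. Nam et al. (2025) obtain constant-factor gains in hypothesis testing. We know of no earlier asymptotic separation for a trusted curator.

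**One-Way Communication.** Quantum messages can be exponentially shorter than classical ones (Raz, 1999; Bar-Yossef et al., 2004; Gavinsky et al., 2008). Our queries are modeled on the problems in those papers, and we use the lower bound of Gavinsky et al. Such bounds do not apply to approximate privacy directly. A synopsis may be arbitrarily long, and when $\delta>0$ it can reveal arbitrarily many bits about correlated rows (Rogers et al., 2016).

### 1.3 Discussion

For classical algorithms solving statistical tasks, a sufficiently small inverse-polynomial $\delta$ can be made negligible at polynomial cost in the number of rows (Bun et al., 2023). Our bounds show that a quantum synopsis with $\delta=C/n^2$ cannot be improved in this way at any cost independent of the dimension.

Two matters remain open. Our bounds on the quantum threshold for $\delta$ differ by a factor of $\log^3n$. We also do not know whether some other query family admits a large quantum advantage over approximate classical privacy when $\varepsilon$ is constant and $\delta$ is negligible. Subspace queries do not.

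## 2 Definitions

A dataset is a vector $\mathbf x\in D^n$, where $D$ is finite. Two datasets are *neighbors* if they differ in one row. The sensitivity $S(g)$ of $g:D^n\to\mathbb R^d$ is the largest Euclidean distance $\|g(\mathbf x)-g(\mathbf x')\|$ between its values on neighbors. We write $\log$ for the base-2 logarithm.

A *state* is a positive semidefinite matrix of trace 1. Every event in a measurement is described by a matrix $0\preceq Q\preceq I$, and has probability $\operatorname{tr}(Q\rho)$ on the state $\rho$. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Frobenius norm. The probabilities of an event on two states $\rho,\sigma$ differ by at most $\frac12\|\rho-\sigma\|_1$.

**Definition 2.1.** *A* quantum synopsis *assigns a state $\rho_{\mathbf x}$ to each dataset. It is $(\varepsilon,\delta)$-differentially private if, for all neighbors $\mathbf x,\mathbf x'$ and all $0\preceq Q\preceq I$,*
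$$\operatorname{tr}(Q\rho_{\mathbf x})\le e^\varepsilon\operatorname{tr}(Q\rho_{\mathbf x'})+\delta.\tag{1}$$

Thus whatever the analyst does with the state, the outcome is differentially private in the ordinary sense. A *classical synopsis* is an ordinary $(\varepsilon,\delta)$-differentially private mechanism. Neither kind is restricted in size or running time.

**Definition 2.2.** *A synopsis* answers a family of queries with error $E$ *if, for each query $f$ in the family, there is a procedure that takes one copy of the synopsis and, for every $\mathbf x$, returns $f(\mathbf x)\pm E$ with probability at least $2/3$.*

**Definition 2.3 (Subspace Queries).** *Let $D=\{-1,0,1\}^d$, with $d$ a multiple of 4, and let $\bar g(\mathbf x)=\frac1{2\sqrt d}\sum_ix_i$. For a linear subspace $H\subseteq\mathbb R^d$, let*
$$f_H(\mathbf x)=\operatorname{dist}(\bar g(\mathbf x),H).$$

We have $S(f_H)\le S(\bar g)\le1$ and $\|\bar g(\mathbf x)\|\le n/2$. There are two natural classical synopses for these queries.

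*Example 1 (Subsampling).* Publish $m$ rows sampled with replacement. This is $(0,m/n)$-differentially private. The rescaled sample sum estimates $\bar g$ with mean squared error at most $n^2/(4m)$, so it answers subspace queries with error $n/\sqrt m$. ◇

*Example 2 (Gaussian Noise).* Publish $y=\bar g(\mathbf x)+N(0,s^2I)$. This is $(\varepsilon,\delta)$-differentially private for $\varepsilon=1/(2s^2)+\sqrt{2\ln(1/\delta)}/s$ (Bun and Steinke, 2016).

Let $\Pi$ project onto $H^\perp$. Then $Z=\|\Pi y\|^2-s^2\operatorname{rank}\Pi$ has mean $f_H^2$ and variance at most $4s^2f_H^2+2ds^4$. The estimate $\sqrt{\max(Z,0)}$ errs by at most
$$\min\{|Z-f_H^2|/f_H,\ |Z-f_H^2|^{1/2}\}.$$
By Chebyshev's inequality, the synopsis has error $O(sd^{1/4})$. ◇

### 2.1 Fundamental Properties

**Averaging.** Condition (1) is linear in the states. It therefore persists when the rows common to $\mathbf x$ and $\mathbf x'$, or the row in which they differ, are drawn at random and the states are averaged.

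**Group Privacy.** Applying (1) $k$ times gives parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$ for datasets that differ in $k$ rows.

**Lemma 2.4.** *Suppose an $(\varepsilon,\delta)$-differentially private synopsis on $n$ rows answers subspace queries with error $E$. If $km\le n$, there is a synopsis of the same kind on $m$ rows with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$ and error $E/k$.*

*Proof.* Repeat each row $k$ times and pad with zero rows. This multiplies each $f_H$ by $k$. □

**Nearby Pure States.** Two unit vectors at a small angle $\eta$ can be distinguished with advantage about $\eta$. Allowing a positive $\varepsilon$ reduces the additive term to order $\eta^2$.

**Lemma 2.5.** *Let $\psi,\phi$ be unit vectors with $1-|\langle\psi,\phi\rangle|^2\le\eta^2$. For every $\varepsilon>0$, the states $\psi\psi^*$ and $\phi\phi^*$ satisfy (1) with $\delta=\eta^2/(1-e^{-\varepsilon})$.*

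*Proof.* Write $\psi=a\phi+r$ with $|a|\le1$ and $\|r\|\le\eta$. Then $\|Q^{1/2}\psi\|\le\|Q^{1/2}\phi\|+\eta$. Square both sides and use $(p+q)^2\le e^\varepsilon p^2+q^2/(1-e^{-\varepsilon})$, which follows from Cauchy–Schwarz. □

### 2.2 Bibliographic Notes and Discussion

Definition 2.1 is the standard one, restricted to classical inputs. Definition 2.2 is the one-query accuracy notion implicit in Section 4 of DMNS, where Example 1 also appears. Lemma 2.5 is an elementary bound on the quantum hockey-stick divergence studied by Hirche et al. (2023).

## 3 Sensitivity and Amplitudes

**Definition 3.1 (Coherent State).** *For $u\in\mathbb R^d$, let*
$$\psi_u=e^{-\|u\|^2/2}\bigoplus_{k\ge0}\frac{u^{\otimes k}}{\sqrt{k!}}.$$

Direct calculation gives
$$\langle\psi_u,\psi_v\rangle=e^{-\|u-v\|^2/2}.\tag{2}$$
Measuring the *degree* $k$ of $\psi_u$ yields a Poisson variable with mean $\|u\|^2$. There are finitely many datasets, so the states used below span a finite-dimensional space.

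### 3.1 Calibrating Amplitudes According to $S(g)$

**Theorem 3.2 (Coherent Mechanism).** *Let $g:D^n\to\mathbb R^d$ be nonconstant, let $\varepsilon,\delta>0$, and put $\lambda=\sqrt{\delta(1-e^{-\varepsilon})}/S(g)$. The pure state $\psi_{\lambda g(\mathbf x)}$ is an $(\varepsilon,\delta)$-differentially private synopsis. For every affine subspace $H$, some measurement of it returns $\operatorname{dist}(g(\mathbf x),H)\pm3/\lambda$ with probability at least $8/9$.*

*Proof.* By (2), $1-|\langle\psi_u,\psi_v\rangle|^2\le\|u-v\|^2$. Privacy follows from Lemma 2.5 with $\eta=\lambda S(g)$.

Choose $h\in H$, and let $\Pi$ project onto the orthogonal complement of $H-h$. By (2), the map
$$\psi_u\mapsto\psi_{\Pi(u-\lambda h)}\otimes\psi_{(I-\Pi)(u-\lambda h)}$$
preserves inner products, so it extends to an isometry. The analyst applies it and measures the degree $K$ of the first factor. Then $K$ is Poisson with mean $\mu=\lambda^2\operatorname{dist}(g(\mathbf x),H)^2$.

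She returns $\sqrt K/\lambda$. This is exact when $\mu=0$. Otherwise
$$\mathbb E(\sqrt K-\sqrt\mu)^2\le\mathbb E(K-\mu)^2/\mu=1,$$
and Markov's inequality finishes the proof. □

*Example 3.* With $g=\bar g$, the analyst can obtain the residual norm of the column totals after regression on any design matrix. With $g(\mathbf x)=\frac1{2d}\sum_ix_ix_i^T$, she can obtain the Frobenius norm of any block of the second-moment matrix. Both statistics have sensitivity at most 1. ◇

### 3.2 Pure Privacy

For a bounded statistic we can remove $\delta$, at the price of an $\varepsilon$ logarithmic in the dimension.

**Proposition 3.3.** *Suppose $\|g(\mathbf x)\|\le R$ for all $\mathbf x$, and let $k\ge1$ be an integer. There is a quantum synopsis with $\delta=0$ and $\varepsilon=k\ln(d+1)+\ln20$ that gives the distance from $g(\mathbf x)$ to any one affine subspace within $60R/\sqrt k$, with probability at least $3/4$.*

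*Proof.* Take $\lambda=\sqrt k/(20R)$. The degree of $\psi_{\lambda g(\mathbf x)}$ has mean at most $k/400$, so it exceeds $k$ with probability at most $1/400$. Project onto degrees at most $k$ and normalize. This changes the probability of any event by at most $\sqrt{1/400}=1/20$.

The truncated space has dimension at most $(d+1)^k$. Mix in its maximally mixed state with weight $1/20$. The resulting states satisfy $\rho_{\mathbf x}\preceq I\preceq20(d+1)^k\rho_{\mathbf x'}$.

Use the measurement of Theorem 3.2, extended arbitrarily to the whole space. It errs by more than $3/\lambda$ with probability at most $1/9+1/20+1/20<1/4$. □

Together with Examples 1 and 2, these results give the "attainable" column of the table.

### 3.3 Bibliographic Notes and Discussion

Coherent states are the standard model of laser light (Glauber, 1963). Arrazola and Lütkenhaus (2014) use them to implement quantum communication protocols.

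The square roots of the densities of $N(u,I/4)$ also satisfy (2). So one measurement of our synopsis produces exactly the Gaussian mechanism. The gain comes from leaving the state unmeasured.

## 4 Separating Quantum from Classical Synopses

From here on, $\alpha>0$ is a sufficiently small absolute constant. The letters $c,C$ denote positive absolute constants that may change between statements.

**Theorem 4.1 (Classical Synopses Require Large Databases).** *Suppose a classical $(\varepsilon,\delta)$-differentially private synopsis answers subspace queries with error $\alpha n$. If $\delta\le1/(25n)$, then*
$$n^2(1+\varepsilon)\ge c\sqrt d.$$

The proof is in Section 4.2. As an illustration, take $\varepsilon=1$, $\delta=n^{-3/2}$ and $d\ge Cn^4$. Every classical synopsis then has error $\Omega(n)$, while Theorem 3.2 gives $O(n^{3/4})$.

**Corollary 4.2.** *Let $1/n\le\varepsilon\le1$, $0<\delta\le c/n$ and $d\ge C$. Put $E_{\rm cl}=\min\{n,d^{1/4}/\varepsilon\}$. The optimal classical error for subspace queries lies between $cE_{\rm cl}$ and $CE_{\rm cl}\sqrt{\log(1/\delta)}$.*

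*Proof.* For the upper bound, use Example 2 or always answer 0. For the lower bound, apply Lemma 2.4 with $k=\lfloor1/\varepsilon\rfloor$ and $m=\lfloor\min\{n/k,c'd^{1/4}\}\rfloor\ge1$, where $c'$ is a small constant. The new synopsis has parameters at most $(1,ek\delta)$, and $ek\delta\le1/(25m)$. Theorem 4.1 forces $E/k>\alpha m$. □

**Matching Queries.** The lower bounds for subspace queries use only a special kind of subspace. Let $\Gamma$ be a matching on $[d]$ with signs $w\in\{\pm1\}^\Gamma$. Write $f_{\Gamma,w}$ for the query whose subspace is defined by $u_j=w_{jk}u_k$ for all $jk\in\Gamma$. If $N_j$ is the sum of column $j$, then
$$f_{\Gamma,w}(\mathbf x)^2=\frac1{8d}\sum_{jk\in\Gamma}(N_j-w_{jk}N_k)^2.\tag{3}$$

**Observation 1.** *Fix $\Gamma$ and two distributions on $(\mathbf x,w)$. Suppose the terms of (3) are independent under each, and the two means of (3) differ by at least $\kappa n^2$. Let $\tau$ be the midpoint of these means. If a synopsis has error less than $\kappa n/4$, then comparing its answer with $\sqrt\tau$ identifies the distribution with probability at least $2/3-1/(2\kappa^2d)$.*

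*Proof.* Each of the at most $d/2$ squares lies in $[0,4n^2]$, so (3) has variance at most $n^4/(32d)$. Except with probability $1/(2\kappa^2d)$, therefore, $f^2$ is on the correct side of $\tau$ by at least $\kappa n^2/4$. Since $f+\sqrt\tau\le n$, this gives $|f-\sqrt\tau|\ge\kappa n/4$. □

For $s\in\{\pm1\}^d$, let $s^\Gamma=(s_js_k)_{jk\in\Gamma}$. We use the following published result.

**Fact A (Gavinsky et al., 2008).** *There is an absolute constant $c_0>0$ with the following property. Let $1\le k\le c_0\sqrt d$, let $s$ be uniform on a set of at least $2^{d-k}$ strings, and let $\Gamma$ be an independent uniform matching with $d/4$ edges. Then $(\Gamma,s^\Gamma)$ is within statistical difference $1/100$ of $\Gamma$ together with independent uniform signs.*

For integer $k$, the same holds whenever each value of $s$ has probability at most $2^{k-d}$. Such a distribution is a mixture of uniform distributions on sets of size $2^{d-k}$.

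### 4.1 A Separation for Pure Privacy with Small $\varepsilon$

We first record a simpler separation, under the original definition of DMNS. Let $n$ be even and let $z(\mathbf x)$ be a most frequent row. Let $t(\mathbf x)$ be the amount by which its multiplicity exceeds $n/2$, or 0 if it does not. The *majority queries* are
$$t(\mathbf x)\cdot f_H(z(\mathbf x)),$$
where $f_H$ is applied to a one-row dataset. On neighbors, $t$ differs by at most 1, and $z$ is the same if both values of $t$ are positive. So these queries have sensitivity at most 1.

**Proposition 4.3.** *Let $\delta=0$, $0<\varepsilon\le1$ and $d\ge C$. A quantum synopsis answers majority queries with error $\alpha n$ when $n\ge C\log d/\varepsilon$. A classical one requires $n\ge c\sqrt d/\varepsilon$.*

*Proof.* Apply Proposition 3.3 to one-row datasets. It gives states $\sigma_z$ with error $\alpha$ such that $\sigma_z\preceq e^{\varepsilon_0}\sigma_0$, where $\varepsilon_0=O(\log d)$. With $z=z(\mathbf x)$ and $t=t(\mathbf x)$, put
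$$A_{\mathbf x}=(\sigma_0-e^{-\varepsilon_0}\sigma_z)+e^{\varepsilon t/4-\varepsilon_0}\sigma_z.$$
Both terms are positive semidefinite, and their sum does not depend on $z$ when $t=0$. Hence $A_{\mathbf x}\preceq e^{\varepsilon/4}A_{\mathbf x'}$ for neighbors.

Release $A_{\mathbf x}/\operatorname{tr}A_{\mathbf x}$, together with $t+\mathrm{Lap}(2/\varepsilon)$ rounded into $\{0,\dots,n\}$. Each part has privacy loss at most $\varepsilon/2$. The analyst estimates $f_H(z)$ from the state, clips the estimate to $[0,1/2]$, and multiplies it by the noisy $t$.

The noisy $t$ is within $\alpha n$ of $t$ with probability at least $0.99$. If $t\le\alpha n$, this alone ensures error at most $\alpha n$. Otherwise the state puts weight at least $0.99$ on $\sigma_z$. The estimate of $f_H(z)$ is then within $\alpha$ with probability at least $0.74$, which suffices because $t\le n/2$.

For the classical bound, let the dataset be $n$ copies of a uniform $s\in\{\pm1\}^d$. By group privacy, every posterior probability of $s$ is at most $e^{\varepsilon n}2^{-d}$. For $\Gamma$ as in Fact A, the query with signs $s^\Gamma$ has value 0, and the query with signs $-s^\Gamma$ has value $n/\sqrt{32}$. If $\varepsilon n\le c\sqrt d$, Fact A shows that the analyst can tell these cases apart with probability at most $0.51$. □

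### 4.2 Proving the Classical Bound

Group privacy is too weak when $\delta$ is as large as $1/(25n)$. We replace the $n$ identical rows by $n$ noisy observations of a common vector.

Let $\theta,\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $z_i=\theta+\xi_i$, $x_i=\operatorname{sign}(z_i)$ and $s=\operatorname{sign}(\theta)$, with signs taken coordinatewise.

**Lemma 4.4.** *Let $Y$ be the output on $\mathbf x$ of a classical $(\varepsilon,\delta)$-differentially private mechanism with finite range. Write $p(y)$ and $p(y\mid\theta)$ for its marginal and conditional laws. With $K=2(n+1)(n(1+\varepsilon)+10)$,*
$$\Pr[\,p(Y\mid\theta)>e^Kp(Y)\,]\le2n\delta+1/100.$$

The lemma is proved in Section 4.3.

*Proof of Theorem 4.1.* By adjusting $c$, we may assume $d$ is large. Draw $\Gamma$ as in Fact A and an independent uniform sign $b$. Ask the query $f_{\Gamma,w}$ with $w=bs^\Gamma$.

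The variables $a_j=s_jN_j$ are independent and identically distributed. Their mean is $n\cdot\frac2\pi\arcsin(1/\sqrt2)=n/2$. The squares in (3) equal $(a_j-ba_k)^2$, so given $b$ the mean of (3) is $\mathbb E a_1^2/16-bn^2/64$. By Observation 1, the analyst finds $b$ with probability at least $2/3-512/d$.

Let $Y$ list her guesses for all the finitely many pairs $(\Gamma,w)$. This is a postprocessing of the synopsis, so Lemma 4.4 applies to it.

For each $y$, remove the posterior mass of $\theta$ on the set where $p(y\mid\theta)>e^Kp(y)$, and redistribute it according to the prior. The expected mass moved is at most $2n\delta+1/100\le9/100$. Afterwards each value of $s$ has probability at most $(e^K+1)2^{-d}$.

Since $K=O(n^2(1+\varepsilon))$, Fact A applies if $n^2(1+\varepsilon)<c\sqrt d$. In that case $(Y,\Gamma,s^\Gamma)$ is within statistical difference $1/10$ of $(Y,\Gamma)$ together with independent uniform signs. No guess based on $(Y,\Gamma,bs^\Gamma)$ then finds $b$ with probability above $3/5$, a contradiction. □

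### 4.3 Proving that Little Is Learned About the Population

We use the two-function form of Gaussian hypercontractivity.

**Fact B (Nelson, 1973; see O'Donnell, 2014, Chapter 11).** *Let $U,V$ be jointly Gaussian standard vectors with $\mathbb E[UV^T]=\gamma I$, where $0\le\gamma\le1$. For nonnegative functions $F,G$,*
$$\mathbb E[F(U)G(V)]\le\|F\|_{L_{1+\gamma}}\|G\|_{L_{1+\gamma}}.$$

*Proof of Lemma 4.4.* Let $p_i$ be the law of $Y$ given $\theta,z_1,\dots,z_i$. The rows are independent given $\theta$, so $p_i(B)\le e^\varepsilon p_{i-1}(B)+\delta$ for every set $B$. Taking $B=\{y:p_i(y)>2e^\varepsilon p_{i-1}(y)\}$ gives $p_i(B)\le2\delta$. By a union bound, except with probability $2n\delta$,
$$p(Y\mid z)\le e^{K_0}p(Y\mid\theta),\qquad K_0=n(1+\varepsilon).$$

Fix $y$ with $p(y)>0$. Put $F=p(y\mid z)/p(y)$ and $G=p(y\mid\theta)/p(y)$. Both have mean 1.

The vector $\theta$ depends on $z$ only through the average of the $z_i$. Its correlation with that average is $\gamma=\sqrt{n/(n+1)}$. Condition on the average, and apply Fact B and Jensen's inequality. This gives
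$$\mathbb E\,(FG)^{1/(1+\gamma)}\le1.$$

Let $\mathcal B$ be the event that $F\le e^{K_0}G$ and $G>e^K$. Since $1-\gamma\ge1/(2(n+1))$, on $\mathcal B$ we have
$$F^\gamma/G\le e^{K_0-(1-\gamma)K}\le e^{-10}.$$
Therefore
$$\Pr[\mathcal B\mid Y=y]=\mathbb E[F\mathbf 1_{\mathcal B}]
=\mathbb E\big[(FG)^{1/(1+\gamma)}(F^\gamma/G)^{1/(1+\gamma)}\mathbf 1_{\mathcal B}\big]\le e^{-5}<\tfrac1{100}.$$
Adding the two failure probabilities proves the lemma. □

### 4.4 Bibliographic Notes and Discussion

Proposition 4.3 follows the connection between pure privacy and one-way communication developed by Feldman and Xiao (2015).

Drawing rows around a random population mean is the device behind fingerprinting lower bounds (Bun et al., 2014). The first step of Lemma 4.4 is a simple form of the max-information bound of Rogers et al. (2016) for independent rows. The use of hypercontractivity to compare amounts of information goes back to Ahlswede and Gács (1976).

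## 5 Limits on Quantum Synopses

The argument of Section 4 cannot give a polynomial bound for quantum synopses, since $O(\log d)$ qubits suffice for matching queries. We instead use privacy directly, one or two rows at a time.

**Theorem 5.1 (The Quantum Thresholds).** *If a quantum $(\varepsilon,\delta)$-differentially private synopsis answers subspace queries with error $\alpha n$, then*
$$n^2\log^3(2n)\left(\delta+\frac{e^\varepsilon}{\sqrt d}\right)\ge c.$$

Theorems 4.1 and 5.1 give the "not attainable" column of the table.

**Corollary 5.2.** *Let $1/n\le\varepsilon\le1$, $0<\delta\le c/n$ and $d\ge C$. Put $E_{\rm qu}=\min\{n,d^{1/4}/\varepsilon,1/\sqrt{\varepsilon\delta}\}$. The optimal quantum error for subspace queries lies between $cE_{\rm qu}/\log^{3/2}(2n)$ and $CE_{\rm qu}\sqrt{\log(1/\delta)}$.*

*Proof.* For the upper bound, use the better of Theorem 3.2 and Corollary 4.2, rounding the Gaussian output to a fine finite grid. For the lower bound, apply Lemma 2.4 with $k=\lfloor1/\varepsilon\rfloor$ and
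$$m=\max\left\{1,\left\lfloor\frac{c'\min\{n/k,\ d^{1/4},\ (k\delta)^{-1/2}\}}{\log^{3/2}(2n)}\right\rfloor\right\},$$
where $c'$ is a small constant. The parameters $(1,ek\delta)$ on $m$ rows violate the inequality of Theorem 5.1. Hence $E/k>\alpha m$. □

The quadratic gain in $\delta$ does not extend to all queries. Recall the family used by DMNS. There $D=\{0,1\}^d$, and $\mathbf r=(r_1,\dots,r_n)$ specifies the query $\sum_i(r_i\odot x_i)$, where $\odot$ is the inner product modulo 2.

**Theorem 5.3 (Parity Queries Remain Hard).** *Consider any quantum $(\varepsilon,\delta)$-differentially private synopsis on $(\{0,1\}^d)^n$. Let $\sigma_{\mathbf r,b}$ be its average state when the rows are independent and $x_i$ is uniform subject to $r_i\odot x_i=b$. For independent uniform nonzero $r_i$,*
$$\mathbb E_{\mathbf r}\,\tfrac12\|\sigma_{\mathbf r,0}-\sigma_{\mathbf r,1}\|_1\le n\left(2\delta+\frac{3e^{\varepsilon/2}}{\sqrt{2^d-1}}\right).$$

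So for constant $\varepsilon$ and $\delta\ll1/n$, the analyst cannot distinguish the answers $0$ and $n$ unless $n=2^{\Omega(d)}$.

### 5.1 Proving the Limits

Both proofs are hybrid arguments. At each step we split the state into a part with small trace and a part controlled by a Euclidean norm. Write $\operatorname{Re}A=(A+A^*)/2$.

**Lemma 5.4.** *Let $z_1,\dots,z_k$ be independent and finitely valued. Let $\rho(z)$ be states that satisfy (1) whenever one argument changes, and put $\sigma=\mathbb E\rho(z)$. Then*
$$\rho(z)=e^{k\varepsilon/2}\operatorname{Re}\big(\sqrt\sigma\,h(z)\big)+R(z),$$
*where $\|h(z)\|_2\le3$, $R(z)\succeq0$ and $\mathbb E\operatorname{tr}R(z)\le2k^2\delta$.*

We use it with the following consequence of Cauchy–Schwarz, valid for every state $\sigma$:
$$\|\operatorname{Re}(\sqrt\sigma\,A)\|_1\le\|A\|_2.\tag{4}$$

Theorem 5.1 also needs a way to move a column's sum by $\Omega(n)$, one entry at a time, while its distribution changes little.

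**Lemma 5.5.** *There are distributions $\nu_0,\dots,\nu_T$ of full support on $\{\pm1\}^n$, with $T=O(n\log^{3/2}(2n))$, such that:*

1. *For each $t\ge1$ there is an index $i_t$ such that $\nu_t$ and $\nu_{t-1}$ have the same marginal on the coordinates other than $i_t$.*
2. *For all $t$ and $u$, $|\nu_t(u)/\nu_0(u)-1|\le1/4$.*
3. *The sum of the coordinates has mean $0$ under $\nu_0$ and mean $\mu\ge c_1n$ under $\nu_T$, where $c_1>0$ is an absolute constant.*

Both lemmas are proved in Section 5.2.

*Proof of Theorem 5.3.* Start from uniform rows and impose the constraints $r_i\odot x_i=b$ one at a time. At step $i$, let $\rho(z)$ be the state with row $i$ set to $z$ and the other rows averaged. This function does not depend on $r_i$. The step changes the state by $\pm\mathbb E_z[(-1)^{r_i\odot z}\rho(z)]$, with $z$ uniform.

Apply Lemma 5.4 with $k=1$. By (4), the change has trace norm at most
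$$2\delta+e^{\varepsilon/2}\|\hat h(r_i)\|_2,\qquad \hat h(r)=\mathbb E_z[(-1)^{r\odot z}h(z)].$$
Parseval's identity gives $\sum_r\|\hat h(r)\|_2^2\le9$, so $\mathbb E\|\hat h(r_i)\|_2\le3/\sqrt{2^d-1}$. Sum over the $n$ steps and over both values of $b$. □

*Proof of Theorem 5.1.* We may again assume $d$ is large. Put $m=d/2$. We draw a matrix $X\in\{\pm1\}^{n\times d}$ with left columns $u_1,\dots,u_m$ and right columns $v_1,\dots,v_m$. The dataset is $X$ with each entry flipped independently with probability $1/4$.

**The distributions.** Let $\pi$ be a permutation of $[m]$ and let $w\in\{\pm1\}^m$. Let $\varphi(u,v)$ have mean zero under $\nu_0\otimes\nu_0$, with $|\varphi|\le1/2$. Define
$$P^\varphi_{\pi,w}(X)=\prod_{j=1}^m\nu_0(u_j)\,\nu_0(v_{\pi(j)})\,(1+w_j\varphi_j),\qquad\varphi_j=\varphi(u_j,v_{\pi(j)}).$$
Let $\sigma^\varphi_{\pi,w}$ be the resulting average state. For $\varphi=0$ these do not depend on $(\pi,w)$, and we write $P^0$ and $\sigma^0$.

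Suppose $\pi,w$ are uniform and $X\sim P^\varphi_{\pi,w}$. The product formula shows:

(∗) $X$ has law $P^0$ and is independent of $\pi$. Given $(\pi,X)$, the signs are independent, and $w_j$ takes each value with probability $(1+w_j\varphi_j)/2$.

Put $A_t=\nu_t/\nu_0-1$, $a_t=A_t-A_{t-1}$ and $\Phi(u,v)=A_T(u)A_T(v)$.

**The endpoints are distinguishable.** Fix $(\pi,w)$, and consider the query that matches left column $j$ to right column $\pi(j)$ with sign $w_j$. Each column has the same marginal under $P^0$ and $P^\Phi_{\pi,w}$. After the flips, the product of two matched column sums has mean $0$ under the first and $w_j\mu^2/4$ under the second.

The means of (3) therefore differ by $\mu^2/32\ge c_1^2n^2/32$. For small $\alpha$ and large $d$, Observation 1 gives an event whose probabilities differ by at least $1/4$. Hence
$$\|\sigma^\Phi_{\pi,w}-\sigma^0\|_1\ge1/2.\tag{5}$$

**The hybrids.** We pass from $0$ to $\Phi$ by adding the $T^2$ products $a_t(u)a_{t'}(v)$ in lexicographic order. Every partial sum has the form
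$$A_{t-1}(u)A_T(v)+a_t(u)A_{t'}(v).$$
It has mean zero, and its absolute value is at most $1/16+1/8<1/2$.

**Claim 5.6.** *For consecutive partial sums $\varphi,\varphi'$ and uniform $\pi,w$,*
$$\mathbb E\,\|\sigma^{\varphi'}_{\pi,w}-\sigma^\varphi_{\pi,w}\|_1\le16\delta+2e^\varepsilon/\sqrt m.$$

Given the claim, (5) implies $T^2(16\delta+2e^\varepsilon/\sqrt m)\ge1/2$, which is the theorem. □

*Proof of Claim 5.6.* Write $\varphi'-\varphi=a_t(u)a_{t'}(v)$. Let $z=(z_L,z_R)$ consist of the left half of row $i_t$ and the right half of row $i_{t'}$ of $X$. The two rows may coincide. Let $B$ denote the remaining entries of $X$, and let $\tilde z$ be $z$ after the flips.

**Splitting the state.** Let $\rho_B(\tilde z)$ be the synopsis averaged over the flips in $B$. It satisfies (1) in each of its two arguments. Under $P^0$, those arguments are independent given $B$. For each $B$, Lemma 5.4 gives
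$$\rho_B(\tilde z)=e^\varepsilon\operatorname{Re}\big(\sqrt{\sigma_B}\,h_B(\tilde z)\big)+R_B(\tilde z).$$
This decomposition does not involve $\pi$ or $w$. By (∗), the remainder has expected trace at most $8\delta$ in each of the two hybrids. It accounts for the term $16\delta$.

Put $H_B(z)=\mathbb E[h_B(\tilde z)\mid z]$ and $K(X)=\sqrt{\sigma_B}\,H_B(z)$. It remains to show that the mean of $K$ changes by at most $2/\sqrt m$ in trace norm, on average over $(\pi,w)$.

**Second differences are small.** For a function of $X$, let $\partial_j$ denote its value with $z_{L,j}=1$ minus its value with $z_{L,j}=-1$. Define $\partial'_k$ similarly for $z_{R,k}$. For every $B$ and $z$,
$$\sum_{j,k}\|\partial_j\partial'_kH_B(z)\|_2^2\le16.\tag{6}$$

To see this, let $q(\cdot\mid\cdot)$ be the law of a flipped bit given the original. Put
$$\chi_j=\frac{\tilde z_{L,j}}{2q(\tilde z_{L,j}\mid z_{L,j})},$$
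and define $\chi'_k$ likewise on the right. Given $z$, these variables are independent, with mean $0$ and variance $4/3$. Since $q(a\mid1)-q(a\mid-1)=a/2$, we have
$$\partial_j\partial'_kH_B(z)=\mathbb E[h_B(\tilde z)\chi_j\chi'_k\mid z].$$
The products $\chi_j\chi'_k$ are orthogonal. Bessel's inequality bounds the sum in (6) by $(4/3)^2\cdot9=16$.

**Interpolation.** For $0\le\lambda\le1$, put $\varphi^\lambda=\varphi+\lambda(\varphi'-\varphi)$. Let $\mathbb E_\lambda$ denote expectation over $X\sim P^{\varphi^\lambda}_{\pi,w}$. The product rule gives
$$\frac{d}{d\lambda}\mathbb E_\lambda K
=\sum_j\mathbb E_{P^0}\Big[w_j\,a_t(u_j)\,a_{t'}(v_{\pi(j)})\,K\prod_{l\ne j}(1+w_l\varphi^\lambda_l)\Big].$$

By Lemma 5.5(1), the signed measure $a_t\nu_0=\nu_t-\nu_{t-1}$ sums to zero over coordinate $i_t$. Hence
$$b_t(u)=u(i_t)\,a_t(u)\,\nu_0\big(u(i_t)\mid\text{the other coordinates of }u\big)$$
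does not depend on $u(i_t)$, and $|b_t|\le1/2$.

In the $j$th summand, the product over $l\ne j$ involves neither $u_j$ nor $v_{\pi(j)}$. Summing over $z_{L,j}$ and $z_{R,\pi(j)}$ therefore replaces $a_ta_{t'}K$ by $b_tb_{t'}\partial_j\partial'_{\pi(j)}K$. Restoring the missing factor of the density, we obtain
$$\frac{d}{d\lambda}\mathbb E_\lambda K
=\mathbb E_\lambda\Big[\sqrt{\sigma_B}\sum_j\omega_j\,\partial_j\partial'_{\pi(j)}H_B(z)\Big],
\qquad
\omega_j=\frac{w_j\,b_t(u_j)\,b_{t'}(v_{\pi(j)})}{1+w_j\varphi_j^\lambda}.$$

Now average over $\pi$ and $w$ as well. By (∗), given $(\pi,X)$, the $\omega_j$ are independent and have mean zero. They satisfy $|\omega_j|\le1/2$. Also by (∗), $\pi(j)$ is uniform given $X$. Using (6),
$$\mathbb E\Big\|\sum_j\omega_j\,\partial_j\partial'_{\pi(j)}H_B(z)\Big\|_2^2
\le\frac1{4m}\,\mathbb E\sum_{j,k}\|\partial_j\partial'_kH_B(z)\|_2^2\le\frac4m.$$

Since $\|\sqrt{\sigma_B}A\|_1\le\|A\|_2$, Jensen's inequality shows that the derivative has average trace norm at most $2/\sqrt m$. Integrating over $\lambda$ proves the claim. □

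### 5.2 Proving the Two Lemmas

*Proof of Lemma 5.4.* Suppose first that $\rho,\rho'$ satisfy (1). Put $A=e^\varepsilon\rho'$, let $\Delta$ be the positive part of $\rho-A$, and put $B=A+\Delta$. Then $\rho\preceq B$. Taking $Q$ in (1) to project onto the support of $\Delta$ gives $\operatorname{tr}\Delta\le\delta$.

Let $G=A^{1/2}B^{-1/2}$, with the inverse taken on the support of $B$. Then
$$G^*G\preceq I,\qquad G\rho G^*\preceq e^\varepsilon\rho'.\tag{7}$$
The first inequality gives $0\preceq(I-G)^*(I-G)\preceq2I-G-G^*$. Since $B^{1/2}\succeq A^{1/2}$,
$$\|(I-G)\sqrt\rho\|_2^2\le\operatorname{tr}\big((2I-G-G^*)B\big)
=2\operatorname{tr}B-2\operatorname{tr}(A^{1/2}B^{1/2})\le2\delta.\tag{8}$$

Now let $\rho_j=\mathbb E[\rho(z)\mid z_1,\dots,z_j]$. By independence and averaging, $\rho_j,\rho_{j-1}$ satisfy (1). Let $G_j$ be the matrix just constructed for this pair. It depends only on $z_1,\dots,z_j$. Put
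$$W=G_1\cdots G_k\sqrt{\rho(z)},\qquad U=\sqrt{\rho(z)}-W.$$

Applying (7) repeatedly gives $WW^*\preceq e^{k\varepsilon}\sigma$. Hence $W=e^{k\varepsilon/2}\sqrt\sigma\,V$ for a matrix $V$ of operator norm at most 1. Also $\|W\|_2\le1$, so $\|U\|_2\le2$.

Telescoping gives $\|U\|_2\le\sum_j\|(I-G_j)\sqrt{\rho(z)}\|_2$. Conditioned on $z_1,\dots,z_j$, the square of the $j$th term has mean $\|(I-G_j)\sqrt{\rho_j}\|_2^2$, which is at most $2\delta$ by (8). Thus $\mathbb E\|U\|_2^2\le2k^2\delta$.

Finally,
$$\rho(z)=(W+U)(W+U)^*=\operatorname{Re}\big(W(\sqrt{\rho(z)}+U)^*\big)+UU^*.$$
Take $h=V(\sqrt{\rho(z)}+U)^*$ and $R=UU^*$. □

*Proof of Lemma 5.5.* Put $\ell=\lceil\log n\rceil+1$, and consider the dyadic intervals of $[2^{\ell-1}]$. Each index lies in $\ell$ of them. Each prefix is a disjoint union of at most $\ell$ of them.

Draw independent variables $\Lambda_0\sim\mathrm{Lap}(1)$ and $\Lambda_I\sim\mathrm{Lap}(\ell^{-1/2})$, one for each interval $I$. Here $\mathrm{Lap}(b)$ has density proportional to $e^{-|y|/b}$. Put
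$$\Theta_i=\Lambda_0+\sum_{I\ni i}\Lambda_I.$$
Each $\Theta_i$ is symmetric and has variance 4.

Let $J=\lceil\ell^{3/2}\rceil$ and $T=Jn$. For $t=qn+k$ with $0\le k<n$, define
$$y^t_i=\frac{q+\mathbf 1[i\le k]}{10J}.$$
Let $\nu_t$ be the law of $n$ signs that are independent given $\Theta$ and have means $\tanh(\Theta_i+y_i^t)$.

The vectors $y^t$ and $y^{t-1}$ differ in one coordinate, which gives (1).

The shift $y^t$ can be produced by moving $\Lambda_0$ by at most $1/10$, and at most $\ell$ of the $\Lambda_I$ by $1/(10J)$ each. This changes the logarithm of their joint density by at most $1/10+\ell^{3/2}/(10J)\le1/5$. Since $e^{1/5}-1<1/4$, we get (2).

Under $\nu_0$, each sign has mean zero by symmetry. Under $\nu_T$, each $\Theta_i$ is shifted by $1/10$. We have $|\Theta_i|\le4$ with probability at least $3/4$, so each mean is at least $c_1=\frac3{40}\operatorname{sech}^2(4.1)$. This gives (3). □

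### 5.3 Bibliographic Notes and Discussion

The matrix $G$ and the estimates (7) and (8) come from the smoothing argument of Datta and Renner (2009). Replacing $\rho$ by $G\rho G^*$ can cost order $\sqrt\delta$ in trace norm, which is too much for our hybrids. Lemma 5.4 keeps the cross terms in the Euclidean part and pays only order $\delta$.

The chain in Theorem 5.3 is that of DMNS. The variables $\Theta_i$ in Lemma 5.5 adapt the binary-tree noise of Dwork et al. (2010) and Chan et al. (2011), used here to build a hard distribution. They are the only source of the logarithm in Theorem 5.1.

## References

Aaronson, S. and Rothblum, G. N. (2019). Gentle measurement of quantum states and differential privacy. In *STOC*.

Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6).

Angrisani, A., Doosti, M., and Kashefi, E. (2022). Differential privacy amplification in quantum and quantum-inspired algorithms. arXiv:2203.03604.

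Arrazola, J. M. and Lütkenhaus, N. (2014). Quantum communication with coherent states and linear optics. *Physical Review A*, 90.

Bar-Yossef, Z., Jayram, T. S., and Kerenidis, I. (2004). Exponential separation of quantum and classical one-way communication complexity. In *STOC*.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*.

Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. In *STOC*.

Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3).

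Datta, N. and Renner, R. (2009). Smooth entropies and the quantum information spectrum. *IEEE Transactions on Information Theory*, 55(6).

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2016). Calibrating noise to sensitivity in private data analysis. *Journal of Privacy and Confidentiality*, 7(3): 17–51. Preliminary version in *TCC* 2006.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010). Differential privacy under continual observation. In *STOC*.

Feldman, V. and Xiao, D. (2015). Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 44(6).

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., and de Wolf, R. (2008). Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM Journal on Computing*, 38(5).

Glauber, R. J. (1963). Coherent and incoherent states of the radiation field. *Physical Review*, 131.

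Hirche, C., Rouzé, C., and Stilck França, D. (2023). Quantum differential privacy: An information theory perspective. *IEEE Transactions on Information Theory*, 69(9).

Mukherjee, A., Asghar, H. J., and Brennen, G. K. (2026). Answering counting queries with differential privacy on a quantum computer. arXiv:2604.10881.

Nam, S.-H., Park, H.-Y., Lee, S.-H., and Bae, J. (2025). Quantum advantage in locally differentially private hypothesis testing. arXiv preprint.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Raz, R. (1999). Exponential separation of quantum and classical communication complexity. In *STOC*.

Rogers, R., Roth, A., Smith, A., and Thakkar, O. (2016). Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*.

Yoshida, Y. and Hayashi, M. (2020). Classical mechanism is optimal in classical-quantum differentially private mechanisms. In *ISIT*.

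Zhou, L. and Ying, M. (2017). Differential privacy in quantum computation. In *CSF*.
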